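# Broadcast timetables accelerate discrete-time event-triggered economic dispatch on bounded-degree networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The event-triggered dispatch algorithm of Jin, Qiu and Weng has a guaranteed time constant of order $\lambda_2^{-2}$ at best, where $\lambda_2$ is the algebraic connectivity. This paper asks how fast the same recursion can converge if only its broadcast instants are changed. Suppose that the network has $n$ nodes, diameter $D$, integer weights and bounded weighted degree, and that the step size and the curvature bounds are fixed. We construct a periodic timetable, computed offline from the graph, whose time constant is at most $D+(nD)^{1/3}$ up to logarithmic factors. On trees the bound is $D$, so on a complete binary tree the time constant falls from order $n^2$ to a power of $\log n$. No trigger rule halves the worst-case error in fewer than order $D$ iterations. On some networks of logarithmic diameter, every timetable needs order $n^{1/4}/\log n$ iterations to bring the worst-case relative error below $1/n$. The acceleration requires asynchronous broadcasts and, on poorly connected networks, large transients.

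**Keywords:** Economic dispatch problem; Event-triggered communication; Convergence rate; Laplacian systems; Lower bounds

## 1. Introduction

The economic dispatch problem (EDP) is to divide a given demand among generators at the least total cost. Building on Chen and Li [2], Jin, Qiu and Weng [7] proposed a distributed recursion that meets the demand at every iteration. Each generator broadcasts two variables, and each variable has its own trigger. With step size $\varepsilon$ and strong convexity parameter $\sigma$, the time constant guaranteed in [7] is at best of order $1/(\varepsilon\sigma\lambda_2^2)$. This is also the time constant under full communication with equal curvatures. The triggers in [7] serve to save messages.

The usual ways to gain speed change the recursion. Momentum gives a network dependence of $\lambda_2^{-1/2}$ in [6,13], and varying step sizes are used in [1,15]. If arbitrary messages are allowed, quadratic EDP is solved in $O(D)$ rounds by summing along a spanning tree. Closer to our question, outdated information can accelerate consensus at a fixed gain. A uniform delay in the Laplacian feedback improves the continuous-time rate by a factor of at most $e$ (see [10] and its references), and the discrete-time case is studied in [4].

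This paper shows that, in the recursion of [7], withholding broadcasts can gain a power of the network size. The reason is that the two variables are triggered separately. If one generator broadcasts only its first variable and a neighbor broadcasts only its second, the pair solves one Laplacian equation, whatever the costs are. These operations can be assembled into a fast Laplacian solver. For integer weights, bounded degree, a fixed step size and fixed curvature bounds, the contributions are:

1. A timetable that never looks at the state has time constant at most $D+(nD)^{1/3}$, and at most $D$ on trees, up to logarithmic factors (Theorem 1). This can be far below $\lambda_2^{-1/2}$.
2. Every trigger rule needs order $D$ iterations to halve the worst-case error. The halving time of the timetable is therefore nearly optimal on trees and whenever $D\ge\sqrt n$. Synchronous rules need order $\lambda_2^{-2}$ iterations (Theorem 2).
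3. For timetables, the term that is polynomial in $n$ cannot be removed (Theorem 3).

The solver that we emulate uses standard ideas: subspace correction [14], deflation [11], Chebyshev polynomials and Vaidya's spanning-tree preconditioning. Theorem 3 adapts the moving-cut argument of [3,12]. Related lower bounds for distributed Laplacian solvers appear in [5].

Section 2 describes the model. Section 3 constructs and analyzes the timetable and proves the general lower bounds. Section 4 gives examples, and Section 5 concludes.

*Notation:* $\mathbf e_i$ is a unit vector and $\mathbf 1$ is the vector of ones. $\|\cdot\|$ is the Euclidean norm, and $\|u\|_M^2=u^TMu$. Constants in $O(\cdot)$, and positive constants written $c$, depend only on the degree bound $\Delta$ below.

## 2. Preliminaries and problem formulation

### 2.1. Algebraic graph theory

Let $G$ be a connected undirected graph on a set $V$ of $n\ge2$ nodes, with positive integer weights and hop diameter $D$. Its Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$. Put $\tau=D$ if $G$ is a tree, and otherwise
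$$\tau=D+\min_{1\le j<n}\big(j+\lambda_{j+1}^{-1/2}\big).$$
The trace of the pseudoinverse $L^+$ is $1/n$ times the sum of the effective resistances over all pairs of nodes. Each resistance is at most $D$, so
$$\lambda_{j+1}\ge \frac{2j}{nD},\qquad\text{and hence}\qquad \tau=O\big(D+(nD)^{1/3}\big).\tag{1}$$

### 2.2. Useful lemmas

**Lemma 1** ([8]). *If $E_1,\dots,E_p$ generate the Lie algebra of all real $d\times d$ matrices, then every real $d\times d$ matrix with positive determinant is a finite product of matrices $\exp(tE_i)$, $t\in\mathbf R$.*

A *partial product* of a sequence of matrices is a product of consecutive members, possibly empty.

**Lemma 2.** *Let all partial products of $M_1,\dots,M_R$ have norm at most $B$. If each $M_t$ is changed by at most $\delta\le1/(RB)$ in norm, then each partial product changes by at most $2RB^2\delta$.*

**Proof.** Expanding in the perturbations bounds the change by $B((1+B\delta)^R-1)\le 2RB^2\delta$. ∎

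### 2.3. Problem formulation

The problem is
$$\min\ \sum_{i=1}^nC_i(P_i)\quad\text{s.t.}\quad\sum_{i=1}^nP_i=P_D.\tag{2}$$
At its solution $P^*$, all marginal costs have a common value $x^*$.

**Assumption 1.** Each $C_i$ is twice continuously differentiable on $\mathbf R$, with known bounds $0<\sigma_i\le C_i''\le\Theta_i$.

**Assumption 2.** $G$ is undirected and connected, its weights are positive integers, and $L_{ii}\le\Delta$ for all $i$.

**Assumption 3.** Broadcasts are received exactly and without delay.

Write $\sigma=\min\sigma_i$, $\Theta=\max\Theta_i$, $\kappa=\Theta/\sigma$ and $q=\max_i\Theta_i/\sigma_i\le\kappa$. For the quadratic costs of [7], $q$ is bounded as soon as each quadratic coefficient is known within a constant factor.

### 2.4. Communication mechanism

Start from $\sum_iP_i(0)=P_D$, $y(0)=\hat y(0)=0$ and $\hat x_i(0)=C_i'(P_i(0))$. For $k\ge1$, the recursion of [7] is
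$$y(k)=y(k-1)+\varepsilon L\hat x(k-1),\qquad P(k)=P(0)-L\hat y(k),\qquad x_i(k)=C_i'(P_i(k)).\tag{3}$$
If node $i$ broadcasts $y_i$ at time $k$, then $\hat y_i(k)=y_i(k)$. Otherwise $\hat y_i(k)=\hat y_i(k-1)$. The same convention defines $\hat x$. We assume $0<\varepsilon\le1/(\Theta\lambda_n^2)$, which includes every step size allowed by Theorem 1 of [7].

A *trigger rule* is any way of choosing the broadcasts, even with full knowledge of the instance. A rule is *synchronous* if, for each variable and each time, either all nodes broadcast or none does. A *timetable* is a rule fixed in advance, independently of $P(0)$ and of the states.

## 3. Algorithm design and convergence analysis

In Sections 3.1–3.3, $n$ exceeds a sufficiently large constant depending on $\Delta$. After dividing the costs by $\Theta$ and multiplying $\varepsilon$ by $\Theta$, we may also assume $\Theta=1$ there.

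### 3.1. Broadcast patterns that solve one equation

Fix a node $r$ such that $G-r$ is connected, for example a leaf of a spanning tree. This node will never broadcast $y_r$. Let $V_0=V\setminus\{r\}$, and let $L_0$ be the corresponding principal submatrix of $L$. It is positive definite, and $\|L_0^{-1}\|\le n^2$.

Let $y^*$ solve $Ly^*=P(0)-P^*$ with $y_r^*=0$. The *state* is $s=(\xi,v,w)$, where
$$\xi=\hat x-x^*\mathbf 1,\qquad v=\hat y-y^*,\qquad w=(y-y^*)|_{V_0}.$$
Thus $v_r=0$ and $P-P^*=-Lv$. Put $\phi_j(p)=C_j'(P_j^*+p)-x^*$ and $\psi_j=\phi_j^{-1}$, and let $\psi$ act coordinatewise. An iteration first adds $\varepsilon(L\xi)|_{V_0}$ to $w$. A broadcast of $y_i$ then sets $v_i=w_i$. After that, a broadcast of $x_j$ sets $\xi_j=\phi_j(-(Lv)_j)$.

A *pivot* is a pair $(i,j)$ with $L_{ij}\ne0$ and $i\neq r$. It acts on $u\in\mathbf R^V$ by changing $u_j$ so that $(Lu)_i=0$. A *round* is a set of pivots such that $L_{ij'}=0$ for any two distinct members $(i,j)$ and $(i',j')$. For a round, define
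$$K=\sum_{(i,j)}\frac{\mathbf e_j\mathbf e_i^T}{L_{ij}},\qquad \Pi=I-KL,\qquad\tilde\Pi=I-K^TL.$$
The matrix $\Pi$ performs the pivots $(i,j)$. Its *mirror* $\tilde\Pi$ performs them with $i$ and $j$ exchanged.

To *run* a round for $\ell$ iterations, let node $i$ broadcast $y_i$ and node $j$ broadcast $x_j$ at each of these iterations, for every pivot $(i,j)$ of the round. Nothing else is broadcast.

**Lemma 3.** *Running a round for $\ell$ iterations from $s$ gives a state within $O(\kappa)(1-\varepsilon\sigma)^{\ell-1}\|s\|_\infty$, in the maximum norm, of the ideal state*
$$\xi^+=\Pi\xi,\qquad v^+=\tilde\Pi v-K^T\psi(\xi^+),\qquad w^+=(I-LK)(w+\varepsilon\ell L\xi)+LKv^+.\tag{4}$$
*Coordinate $r$ is discarded in the last formula. All intermediate states have maximum norm $O(\kappa+\varepsilon\ell)\|s\|_\infty$.*

**Proof.** Fix a pivot $(i,j)$. Among the changing coordinates of $v$ and $\xi$, the quantity $(Lv)_j$ involves only $v_i$, and $(L\xi)_i$ involves only $\xi_j$.

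From the first iteration on, $v_i=w_i$ and $\xi_j=\phi_j(-(Lv)_j)$. Hence $(L\xi)_i=g(v_i)$ for a scalar function with $g'=-L_{ij}^2\phi_j'$, and each further iteration maps $v_i$ to $v_i+\varepsilon g(v_i)$. Since $1\le|L_{ij}|\le\lambda_n$, this map has derivative in $[0,1-\varepsilon\sigma]$. At its fixed point, $(L\xi)_i=0$ and $(Lv)_j=-\psi_j(\xi_j)$. These are the first two formulas in (4), and the fixed point has size $O(\kappa)\|s\|_\infty$.

After $t\ge1$ iterations, $w(t)=w+\varepsilon tL\xi+L\zeta$ for a vector $\zeta$ supported on the nodes $j$. The equalities $w_i(t)=v_i(t)$ force $\zeta=K(v(t)-w-\varepsilon tL\xi)$. So the third formula holds exactly with $t$ and $v(t)$ in place of $\ell$ and $v^+$. Both bounds follow. ∎

### 3.2. A fast sequence of pivots

A *word* is a sequence of rounds. It is *inner* if none of its pivots involves $r$. The matrices of an inner word fix $\mathbf 1$ and preserve $\{u:u_r=0\}$, and we regard them as acting on $\mathbf R^{V_0}$. A word is *tame* if all partial products of its matrices $\Pi$, and all those of its matrices $\tilde\Pi$, have norm $n^{O(1)}$.

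Pivots have no adjustable parameter, so the first task is to create one. Let $1,2,3$ be an induced path in $V_0$, and let $I$ be its node set. Given $u$, let $u^\circ$ agree with $u$ off $I$ and satisfy $(Lu^\circ)|_I=0$. Pivots inside $I$ do not change $u^\circ$. Write
$$(u-u^\circ)|_I=\Big(\frac{|L_{12}|}{L_{11}}z_1,\ z_2,\ \frac{|L_{23}|}{L_{33}}z_3\Big),\qquad\theta=\frac{L_{12}^2}{L_{11}L_{22}},\qquad\theta'=\frac{L_{23}^2}{L_{22}L_{33}}.$$
The equations $(Lu)_i=0$ for $i=1,2,3$ become
$$z_1=z_2,\qquad z_2=\theta z_1+\theta'z_3,\qquad z_3=z_2.$$
Since $L_{II}$ is positive definite, $\theta+\theta'<1$. By Assumption 2, only finitely many pairs $(\theta,\theta')$ occur.

**Lemma 4.** *Let $m$ lie in a compact subset of $(0,\infty)$ depending only on $\Delta$, and let $0<\delta<1/2$. There is a word of $O(\log^2(1/\delta))$ pivots inside $I$ such that both it and its mirror map $(z_1,z_2,z_3)$ to $m'(z_2,z_2,z_2)$, where $|m'-m|\le\delta$. All their partial products have norm $O(1)$.*

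**Proof.** Let $Q$ be the word $(1,1),(3,3)$, which maps $z$ to $(z_2,z_2,z_2)$. A word that begins and ends with $Q$ maps $z$ to a multiple of this vector. We call the factor its multiplier. Put $\alpha=\theta'/(1-\theta)\in(0,1)$.

Let $B_k$ consist of $Q$, then $k$ copies of $(2,2),(1,1)$, then $Q$. Its multiplier is $\alpha+(1-\alpha)\theta^k$, and it equals its mirror.

Let $B_*$ be $Q,(2,3),(3,2),(2,3),Q$. From $(1,1,1)$, the pivot $(2,3)$ gives $z_3=1/\alpha$, and $(3,2)$ then gives $z_2=1/\alpha$. So the multiplier is $1/\alpha$. In the mirror, the first pivot after $Q$ does nothing, and the next two again give $z_2=1/\alpha$.

Thus $B_k$ followed by $B_*$ has multiplier $1+\beta\theta^k$, where $\beta=1/\alpha-1$. Apply $B_1$ at least once, and until the accumulated multiplier is at most $m$. Then, for $k=1,2,\dots$, apply the pair $B_k,B_*$ as often as possible without exceeding $m$. After stage $k$, the remaining ratio is less than
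$$1+\beta\theta^k\le(1+\beta\theta^{k+1})^{1/\theta}.$$
Every stage therefore uses $O(1)$ pairs, and $O(\log(1/\delta))$ stages suffice. The accumulated multiplier stays in a fixed compact subset of $(0,\infty)$, and partial products within a block are bounded. This gives the last claim. ∎

Choose a maximal set $F\subseteq V_0$ that contains no induced path on three nodes. Its components are cliques, so they have bounded size. By maximality, each node of $U=V_0\setminus F$ forms an induced path with two nodes of $F$. Define
$$S=L_{UU}-L_{UF}L_{FF}^{-1}L_{FU}.$$
For $f\in\mathbf R^U$, let $Ef\in\mathbf R^{V_0}$ be its extension with $(L_0Ef)|_F=0$. Then
$$(L_0Ef)|_U=Sf,\qquad\|Ef\|_{L_0}=\|f\|_S,\qquad\|u|_U\|_S\le\|u\|_{L_0}.\tag{5}$$

The matrix $S$ is the Laplacian of a weighted graph $G_S$ plus a nonnegative diagonal matrix with $O(1)$ nonzero entries, which come from the edges at $r$. Two nodes are adjacent in $G_S$ when they are adjacent in $G$ or adjacent to the same component of $F$. So $G_S$ is connected and has bounded degree, and the entries of $S$ come from a finite set depending only on $\Delta$. Also $|U|\ge cn$. The diameter of $G_S$ is $O(D)$, because the connected graph $G-r$ is covered by at most $\Delta$ balls of radius $D$.

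For $b\in U$, the *scaling* $h_b(t)$ adds $(t-1)(Sf)_b/S_{bb}$ to $f_b$. It multiplies $(Sf)_b$ by $t$. A *layer* is a set of scalings, with factors in $[0,n^{O(1)}]$, at nodes whose pairwise distances in $G$ are at least 6.

**Lemma 5.** *For every layer $H$ and every inverse polynomial precision $\delta$, there is a tame inner word of $O(\log^3n)$ rounds whose product and mirror product are both within $\delta$ of $u\mapsto EH(u|_U)$.*

**Proof.** Sweeping the pivots $(i,i)$ over $F$ is the Gauss–Seidel method on blocks of bounded size. In $O(\log n)$ rounds, with bounded partial products, it approximates $u\mapsto E(u|_U)$ to any fixed inverse polynomial precision.

Let $u=Ef$, and let $I$ be an induced path formed by $b$ and two nodes of $F$. By (5),
$$(u-u^\circ)|_I=(Sf)_b\,L_{II}^{-1}\mathbf e_b,$$
and all entries of $L_{II}^{-1}$ are positive. The word of Lemma 4 therefore changes $u_b$ by $(m'g'-g)(Sf)_b$, where $g,g'>0$ come from a finite set. It changes no other coordinate in $U$.

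If $|t-1|\le c$, the solution $m$ of $mg'-g=(t-1)/S_{bb}$ lies in a fixed compact subset of $(0,\infty)$. So Lemma 4, preceded and followed by sweeps over $F$, approximates $h_b(t)$ in $O(\log^2n)$ rounds. The paths for different nodes of a layer are disjoint and nonadjacent, so their words can share rounds.

For a general layer, first raise very small factors to a small inverse power of $n$, at negligible error. Then use $h_b(t)=h_b(t^{1/p})^p$ with $p=O(\log n)$, and apply Lemma 2. ∎

**Lemma 6.** *Let $J\subseteq U$ be connected in $G_S$. If $N$ is supported on $J\times J$ and $NSN=0$, then $I+NS$ is a finite product of scalings $h_b(t)$ with $b\in J$ and $t>0$.*

**Proof.** As $N$ ranges over all matrices supported on $J\times J$, the correspondence $I+NS\mapsto I+NS_{JJ}$ is multiplicative. It is a bijection onto all $J\times J$ matrices, because $S_{JJ}$ is invertible. Put $E_{ab}=\mathbf e_a\mathbf e_b^TS_{JJ}$. These matrices form a basis, and $h_b(t)$ corresponds to $\exp((\log t)E_{bb}/S_{bb})$.

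For adjacent $a,b$,
$$[E_{aa},E_{bb}]=S_{ab}(E_{ab}-E_{ba}),\qquad[E_{aa},E_{ab}-E_{ba}]=S_{aa}(E_{ab}+E_{ba})-2S_{ab}E_{aa}.$$
So $E_{ab}$ and $E_{ba}$ lie in the Lie algebra generated by the matrices $E_{bb}$, $b\in J$. If $S_{ad}=0$, then $[E_{ab},E_{dd}]=S_{bd}E_{ad}$. Induction on distance in $J$ now gives every $E_{ad}$. Finally, $NSN=0$ implies $\det(I+NS_{JJ})=1$, so Lemma 1 applies. ∎

**Lemma 7.** *There is a tame inner word $W$ of $O(\tau\log^3n)$ rounds whose product and mirror product both contract $\|\cdot\|_{L_0}$ by a factor $1-c$.*

**Proof.** By (5) and Lemmas 2 and 5, it suffices to find $O(\tau)$ layers that contract $\|\cdot\|_S$ by a constant factor and have partial products of norm $n^{O(1)}$.

*Step 1: registers.* Let $R_0$ be a large constant. Choose a maximal set of centers in $G_S$ at pairwise distances greater than $2R_0$. Assign each node to its nearest center, breaking ties by a fixed order. The resulting *clusters* are connected, have bounded size, and contain the balls of radius $R_0$ about their centers. Let the columns of $Z$ be their indicator vectors.

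In each cluster, take eight pairwise nonadjacent nodes $a$ on a shortest path from the center, at distance less than $R_0$ from it and with $(S\mathbf 1)_a=0$. Call them *registers*. No two registers are adjacent, and $\mathbf e_a^TSZ=0$ for every register $a$.

The *content* of $a$ is $\varrho_a=(Sf)_a/S_{aa}$. Adding a number to $f_a$ adds it to $\varrho_a$, and changes neither the other contents nor $Z^TSf$. The scaling $h_a(t)$ multiplies $\varrho_a$ by $t$, and $h_a(0)$ clears the register.

Let $a$ be a register of a cluster $\mathcal C$, and let $a'\ne a$ be a register of the same or an adjacent cluster. Consider the operations
$$f\mapsto f\pm\varrho_{a'}\mathbf e_a,\qquad f\mapsto f+(\mathbf 1_{\mathcal C}^TSf)\mathbf e_a,\qquad f\mapsto f-\varrho_a\mathbf 1_{\mathcal C}.\tag{6}$$
Each satisfies the hypothesis of Lemma 6 on at most two clusters. Only finitely many local configurations occur. Hence each operation is a product of $O(1)$ scalings with factors from a fixed finite set.

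To add $\pm\omega\varrho_{a'}$ to $\varrho_a$ for $1\le\omega\le n^{O(1)}$, apply $h_a(1/\omega)$, then the first operation in (6), then $h_a(\omega)$. Any polynomially bounded coefficient is a difference of two such numbers $\omega$. Operations in distant clusters can share layers, and a coloring with $O(1)$ colors schedules all of them.

Now divide the registers of each cluster into two banks of four. Clear one bank, add into it from the other banks, and exchange the roles of the banks. In $O(1)$ layers this performs one *program step*: every cluster replaces four stored numbers by prescribed linear combinations, with polynomially bounded coefficients, of the numbers stored by itself and its neighbors.

*Step 2: a program on the clusters.* Let $A=Z^TSZ$, with eigenvalues $\mu_1\le\mu_2\le\cdots$ and orthonormal eigenvectors $\chi_i$. The map $g\mapsto EZg$ preserves energy and does not decrease the Euclidean norm. The minimax principle gives $\mu_i\ge\lambda_i$ and $\mu_1\ge n^{-2}$. The cluster graph has bounded degree and diameter $O(D)$.

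We claim that $O(\tau)$ program steps compute $B\rho$ from an input $\rho$, for a symmetric matrix $B$ with
$$cA^{-1}\preceq B\preceq A^{-1}.\tag{7}$$
Each cluster stores one input, one output and two working numbers.

Let $j$ attain the minimum in the definition of $\tau$, and let $\beta=O(1)$ bound $\|A\|$. Run
$$g_0=0,\qquad g_1=\rho/\beta,\qquad g_{t+1}=2(I-A/\beta)g_t-g_{t-1}+2\rho/\beta,$$
and accumulate the average of $g_1,\dots,g_p$, where $p=\lceil(8\beta/\lambda_{j+1})^{1/2}\rceil$. On an eigenvector with eigenvalue $\mu=\beta(1-\cos\vartheta)$, we have $g_t=(1-\cos t\vartheta)\rho/\mu$. Moreover,
$$\Big|\frac1p\sum_{t=1}^p\cos t\vartheta\Big|\le\min\Big\{1,\frac1p\sqrt{2\beta/\mu}\Big\}.$$
So the average multiplies $\chi_i$ by a number in $[0,2]/\mu_i$, and by a number in $[\frac12,\frac32]/\mu_i$ when $i>j$.

Next add $\sum_{i\le j}\mu_i^{-1}\chi_i\chi_i^T\rho$ to the output, using all eigenvectors if there are fewer than $j$. Each inner product is summed up a breadth-first tree of clusters, divided by $\mu_i$ at the top, and sent down. A new inner product starts at every step, so each cluster holds one ascending and one descending number. This takes $O(D+j)$ steps. Dividing the output by 3 gives (7) with $c=1/6$.

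If $G$ is a tree, we use a different program. Every cycle of $G_S$ then lies among the neighbors of one component of $F$, so it has bounded length. Contracting clusters cannot increase the length of the longest cycle. Let $A_T$ be obtained from $A$ by removing the Laplacian terms of all edges outside a breadth-first tree. Each removed edge closes a cycle of bounded length, the degrees are bounded, and the weights are bounded above and below. Hence $A_T\preceq A\preceq O(1)A_T$. Elimination from the leaves and back substitution apply $A_T^{-1}$ in $O(D)$ steps, and $B=cA_T^{-1}$ satisfies (7).

Every part of these programs has polynomial norm, from arbitrary register contents. Indeed, the homogeneous three-term recurrence grows at most linearly. In the pipeline, a value follows polynomially many routes and meets a bounded number of coefficients other than 1 on each. In the elimination, the multipliers lie in $[0,1]$ by diagonal dominance, and each value is divided once, by a number at least $cn^{-2}$.

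*Step 3: contraction.* First clear all registers, which does not increase $\|f\|_S$. Load $\rho=Z^TSf$ by (6), run the program, subtract $ZB\rho$ by (6), and clear the registers again. After the first clearing, the net effect is $I-\Gamma_0$ with $\Gamma_0=ZBZ^TS$.

Then partition $U$ into $O(1)$ classes, each with pairwise distances at least 6 in $G$, and apply $h_b(0)$ on each class in turn. These layers are maps $I-\Gamma_l$, $l\ge1$, where $\Gamma_l$ is an $S$-orthogonal projection. All the $\Gamma_l$, including $\Gamma_0$, are self-adjoint for $\|\cdot\|_S$ with spectrum in $[0,1]$.

Suppose that $\|f\|_S=1$ and that these maps together reduce the squared norm by $\delta$. Applying $I-\Gamma_l$ to a vector $f'$ reduces its squared norm by at least $\|\Gamma_l^{1/2}f'\|_S^2$, so it moves $f'$ by at most $\sqrt\delta$. Hence $\|\Gamma_l^{1/2}f\|_S=O(\sqrt\delta)$ for every $l$. With (7), this gives
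$$\|Sf\|=O(\sqrt\delta),\qquad\|Z^TSf\|_{A^{-1}}=O(\sqrt\delta).$$
Let $g$ be the vector of cluster means of $f$. Since the clusters are connected and of bounded size, $\|f-Zg\|=O(1)$, and thus $\|g\|_A=O(1)$. Therefore
$$1=g^TZ^TSf+(f-Zg)^TSf=O(\sqrt\delta),$$
so $\delta\ge c$. ∎

### 3.3. The timetable

Let $\eta\in(0,1/e)$ be a precision, to be fixed below. Put
$$\ell=1+\Big\lceil\frac{\log(1/\eta)}{\varepsilon\sigma}\Big\rceil,\qquad t_0=\Big(2\Theta_r\sum_j\sigma_j^{-1}\Big)^{-1}\le\frac12.$$
Label a shortest path of length three from $r$ as $r,1,2,3$. One period consists of the following stages, and every round in it is run for $\ell$ iterations.

- **(S1)** Perform one iteration whose only broadcast is $x_r$.
- **(S2)** Run the word of Lemma 4 on $1,2,3$ with $m=(1-t_0)/\theta$ and $\delta=\eta$. Then run the pivots $(2,2)$ and $(1,r)$.
- **(S3)** Run $p=O(\log(1/\eta))$ copies of $W$, where $(1-c)^p\le\eta$ for the constant $c$ of Lemma 7.

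Stage (S3) brings all other generators to the price held by node $r$, which absorbs the power mismatch. Stage (S1) reads this mismatch through the marginal cost of $r$, and (S2) damps the resulting price change.

### 3.4. Convergence analysis

**Theorem 1.** *Under Assumptions 1–3, let $0<\varepsilon\le1/(\Theta\lambda_n^2)$. There is a periodic timetable, depending only on $G$, $\varepsilon$ and the bounds $\sigma_i,\Theta_i$, such that (3) satisfies*
$$\|P(k)-P^*\|\le(n\kappa)^{O(1)}e^{-k/T}\|P(0)-P^*\|,\qquad T=O\Big(\frac{q^2\,\tau\log^5(n\kappa)}{\varepsilon\sigma}\Big),$$
*for all $k$, all costs within these bounds, all demands and all feasible $P(0)$.*

**Proof.** If $n$ is bounded in terms of $\Delta$, use full communication. It is gradient descent in $y$, and it contracts $y-y^*$ modulo constants by $1-\varepsilon\sigma\lambda_2^2$, with $\lambda_2\ge c$.

Otherwise normalize $\Theta=1$ and use the timetable above. Write $a\lesssim b$ if $a\le(n\kappa\log(1/\eta))^{O(1)}b$, with an exponent independent of $\eta$. Both $\varepsilon\ell$ and the number of rounds in a period are $\lesssim1$. We first study the *ideal period*, in which each round is replaced by (4).

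System (4) is triangular: $\xi$ drives $v$, and both drive $w$, with Lipschitz constants $\lesssim1$. In an inner round, $\xi_r$ is constant. The three diagonal blocks, acting on $\xi-\xi_r\mathbf 1$, $v$ and $w$, are
$$\Pi,\qquad\tilde\Pi,\qquad I-L_0K=L_0\Pi L_0^{-1}.$$
Only (S1) and one pivot lie outside the inner words. By Lemmas 4 and 7 and variation of constants, every consecutive part of the ideal period has Lipschitz constant $\lesssim1$. It also fixes $0$.

For $\pi\in\mathbf R$, define the state $\bar s(\pi)$ by
$$\xi=\pi\mathbf 1,\qquad v|_{V_0}=w=-L_0^{-1}\big(\psi(\pi\mathbf 1)|_{V_0}\big).$$
It is fixed by every ideal inner round. Also $\bar s(0)=0$, and $\bar s$ has Lipschitz constant $\lesssim1$.

If $W$ has $R$ rounds, each diagonal block of any $t$ consecutive rounds of (S3) has norm at most $n^{O(1)}(1-c)^{t/R}$. Apply variation of constants to the difference between a state $s$ and $\bar s(\xi_r)$, which have the same $\xi_r$. The ideal stage (S3) then maps $s$ to a state $s'$ with
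$$\|s'-\bar s(\xi_r)\|\lesssim\eta\|s\|.\tag{8}$$

Next start the ideal period at $\bar s(\pi)$. Since supply equals demand, $P_r-P_r^*=\psi_r(\pi)-\sum_j\psi_j(\pi)$. By the mean value theorem, (S1) produces
$$\xi=\pi\mathbf 1-\pi H\sum_jH_j^{-1}\,\mathbf e_r,\qquad H\in[\sigma_r,\Theta_r],\quad H_j\in[\sigma_j,\Theta_j].$$
Stage (S2) acts linearly on $\xi$ and fixes $\mathbf 1$, so it suffices to follow $u=\mathbf e_r$. After the word of Lemma 4,
$$(Lu)_1=0,\qquad(Lu)_2=-m'|L_{12}L_{1r}|/L_{11}.$$
The pivot $(2,2)$ makes $(Lu)_1=m'\theta L_{1r}$. The pivot $(1,r)$ then makes $u_r=1-m'\theta=t_0+O(\eta)$. Stage (S3) does not change $\xi_r$. Since
$$\gamma:=\frac1{2q^2}\le t_0H\sum_jH_j^{-1}\le\frac12,$$
the final value of $|\xi_r|$ is at most $(1-\gamma)|\pi|$ plus a term $\lesssim\eta|\pi|$.

Now compare the actual and ideal periods from the same state $s$. By Lemma 3, each round introduces an error $\lesssim\eta$ times the norm of the state entering it. Propagate these errors through the remaining ideal rounds. The total error at the end of any round is $\lesssim\eta$ times the largest earlier actual norm. For $\eta$ a sufficiently high inverse power of $n\kappa$, induction shows that all actual states in the period have norm $\lesssim\|s\|$, and that the final error is $\lesssim\eta\|s\|$.

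At the start of a period put $\pi=\xi_r$ and $d=\|s-\bar s(\pi)\|$. Combining this error bound with (8), the Lipschitz bound and the price calculation gives, at the start of the next period,
$$|\pi^+|\le(1-\gamma+M\eta)|\pi|+Md,\qquad d^+\le M\eta(|\pi|+d),$$
where $1\le M\lesssim1$. Because $q\le\kappa$, we can choose $\eta=(n\kappa)^{-O(1)}$ so that also $5M^2\eta\le\gamma/2$. The Lyapunov function $\mathcal V=|\pi|+4Md$ then satisfies
$$\mathcal V^+\le(1-\gamma/2)|\pi|+2Md\le(1-\gamma/2)\mathcal V.$$

We have $\|s\|\lesssim\mathcal V\lesssim\|s\|$, $\|s(0)\|\lesssim\|P(0)-P^*\|$ and $P-P^*=-Lv$. A period has $O(\tau\log^4(n\kappa))$ rounds of $O(\log(n\kappa)/(\varepsilon\sigma))$ iterations each. The stated estimate follows. ∎

**Remark 1.** The demand is met at every iteration, and the generators compute nothing beyond (3). Each broadcasts at most twice per iteration, so Theorem 1 also bounds the communication.

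### 3.5. Lower bounds

**Theorem 2.** *Under Assumptions 2 and 3, let $C_i(P_i)=\sigma P_i^2/2$ for all $i$, and put $\mathcal E(k)=\|P(k)-P^*\|_\infty/\|P(0)-P^*\|_\infty$. Each statement below holds for a suitable $P(0)$ that depends only on $G$.*

*(i) For every trigger rule, $\mathcal E(k)>1/2$ whenever $k\le D/(220\Delta^2\varepsilon\sigma)$.*

*(ii) For every synchronous rule, $\mathcal E(k)>1/2$ whenever $k\le0.4/(\varepsilon\sigma\lambda_2^2)$.*

*(iii) For every trigger rule, $\mathcal E(k)\le1/4$ implies $k\max_{t\le k}\mathcal E(t)\ge1/(8\Delta\varepsilon\sigma\lambda_2)$.*

**Proof.** (i) We use a propagation estimate of Lieb–Robinson type [9]. Take two nodes at distance $D$. For one of them, say $u$, at most $n/2$ nodes lie at distance less than $D/2$. Set $P_i(0)=0$ on these nodes and $P_i(0)=1$ elsewhere. Then $\|P(0)-P^*\|_\infty=P_u^*\ge1/2$.

Let $m_h(k)$ be the maximum of $|P_i(t)|$ over $t\le k$ and nodes $i$ within distance $h$ of $u$. Every held value is a present or past value. With $a=4\Delta^2\varepsilon\sigma$, recursion (3) therefore gives
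$$m_h(k)\le m_h(0)+a\sum_{t<k}m_{h+2}(t).$$
Iterating, and using $4eak/D<1/5$,
$$|P_u(k)|\le\sum_{j\ge D/4}\binom kja^j\le\sum_{j\ge1}\Big(\frac{4eak}{D}\Big)^j<\frac14.$$
The error at $u$ thus exceeds $P_u^*/2$.

(ii) Let $P(0)=\varphi$, an eigenvector for $\lambda_2$, so that $P^*=0$. Under a synchronous rule all vectors in (3) remain multiples of $\varphi$. Write $P(k)=b(k)\varphi$ and $a=\varepsilon\sigma\lambda_2^2$. Then $|b(k)-1|\le a\sum_{t<k}\max_{t'\le t}|b(t')|$. Hence $|b(k)-1|\le e^{ak}-1<1/2$.

(iii) Let $P_i(0)=\operatorname{sign}\varphi_i$, so that $\|P(0)-P^*\|_\infty\le2$. We have
$$\varphi^T(P(k)-P^*)=\|\varphi\|_1-\lambda_2\varphi^T\hat y(k).$$
If $\mathcal E(k)\le1/4$, this forces $\|\hat y(k)\|_\infty\ge1/(2\lambda_2)$. On the other hand, (3) gives $\|\hat y(k)\|_\infty\le4\Delta\varepsilon\sigma k\max_{t\le k}\mathcal E(t)$. ∎

**Remark 2.** For bounded $q$, Theorems 1 and 2(i) determine the best worst-case time to halve the error, up to a factor $O(\log^6(n\kappa))$, whenever $\tau=O(D)$. This covers trees, graphs with $D\ge\sqrt n$, and graphs with $\lambda_2^{-1/2}=O(D)$. Part (iii), applied to paths or binary trees, shows that a polynomial prefactor in Theorem 1 is unavoidable.

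## 4. Examples

The examples are analytical. The constants in Theorem 1 are large, and no gain is claimed for small networks.

### Case 1: A network where the diameter bound is not attained

To reach $P^*$, recursion (3) must solve the Laplacian system $L\hat y=P(0)-P^*$. This can take much longer than solving EDP by other means.

Let $m\ge64$ be a power of two. Take $m$ copies of the complete binary tree with $m^3$ leaves, and call them columns $1,\dots,m$. Join corresponding nodes of consecutive columns. Add a complete binary tree, the *top tree*, whose leaves are the column roots in order. With unit weights, this graph has $n=2m^4-1$, $\Delta=5$ and $D\le8\log_2m$.

**Theorem 3.** *On this graph let $C_i(P_i)=\sigma P_i^2/2$. For every timetable and every $k<(m-1)/(2\log_2m)$, there is $P(0)\ne P^*$ with*
$$\|P(k)-P^*\|\ge\|P(0)-P^*\|/n.$$

**Proof.** Consider one column by itself, and a node of depth less than $\log_2m$. Take the vectors supported on its two child subtrees that are constant on each level of each subtree and have opposite signs on the two. They form an invariant space of the column Laplacian. The vector with values $\pm1$ shows that this space contains an eigenvector with eigenvalue $\nu\in(0,m^{-2}]$.

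The spaces for different nodes are orthogonal. We obtain $m-1$ orthonormal eigenvectors $\varphi_i$, with eigenvalues $\nu_i$, which have sum zero and vanish at the column root. Let $P(0)$ lie in their span on column 1 and vanish elsewhere. Then $P^*=0$, and all variables depend linearly on $P(0)$.

Split each iteration into two half-steps, one updating $y,\hat y$ and the other updating $P,\hat x$. In a half-step, a node uses one held number from each neighbor. Let $R_t$ consist of the columns beyond $t$ and the nodes of the top tree whose leaves all lie in those columns. Initially all variables vanish on $R_1$.

A node outside $R_t$ that is adjacent to $R_{t+1}$ is an ancestor of leaf $t$ in the top tree. There are at most $\log_2m$ such nodes. Thus $\log_2m$ linear conditions at half-step $t$ keep all variables zero on $R_{t+1}$. Since $2k\log_2m<m-1$, some nonzero $P(0)$ meets all these conditions. As $2k+1<m$, it makes $\hat y(k)$ vanish on column $m$.

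On vectors that are multiples of $\varphi_i$ in every column, $L$ acts as $L_{\rm path}+\nu_iI$, where $L_{\rm path}$ is the Laplacian of the path on $m$ nodes. The solution of $(L_{\rm path}+\nu_iI)g=\mathbf e_1$ is
$$g_t=g_m\frac{\cosh((m-t+\frac12)\vartheta)}{\cosh(\vartheta/2)},\qquad2\cosh\vartheta=2+\nu_i.$$
Here $\vartheta\le1/m$, so $g_t\le2g_m$. Summing the equations gives $\nu_i\sum_tg_t=1$, whence $g_m\ge m/2$.

Finally, $L^+P(k)=L^+P(0)-L^+L\hat y(k)$. On column $m$ the last term is constant, and so it is orthogonal to every $\varphi_i$. By (1),
$$\|P(k)\|\ge\lambda_2\|L^+P(k)\|\ge\frac2{nD}\cdot\frac m2\,\|P(0)\|\ge\frac{\|P(0)\|}n.\qquad∎$$

### Case 2: Algorithm comparison

Table 1 compares iteration counts for a fixed step size and fixed curvature bounds. The momentum column is the standard guarantee $\lambda_2^{-1/2}$ of [6,13], which requires a different recursion.

**Table 1.** Iterations to reach inverse polynomial accuracy, with logarithmic factors omitted.

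| Network | Guarantee in [7] | Momentum | Theorem 1 | Lower bound for any rule in (3) |
|---|---|---|---|---|
| Path or ring | $n^4$ | $n$ | $n$ | $n$ |
| Square grid | $n^2$ | $n^{1/2}$ | $n^{1/2}$ | $n^{1/2}$ |
| Two equal square grids joined by a path of length $\sqrt n$ | $n^3$ | $n^{3/4}$ | $n^{1/2}$ | $n^{1/2}$ |
| Complete binary tree | $n^2$ | $n^{1/2}$ | $1$ | $1$ |

## 5. Conclusion

On bounded-degree networks with integer weights, the choice of broadcast instants alone reduces the network dependence of the recursion in [7] from $\lambda_2^{-2}$ to at most $D+(nD)^{1/3}$, and to $D$ on trees, up to logarithmic factors. For bounded $q$, the time to halve the error is nearly optimal among all trigger rules on trees and whenever $D\ge\sqrt n$. The timetable needs offline knowledge of the graph, and its large transients would conflict with generator limits, which problem (2) does not include.

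Two questions remain open. On networks of logarithmic diameter, the worst-case exponent of $n$ for timetables at inverse polynomial accuracy is only shown to lie between $1/4$ and $1/3$. Also, the lower bounds concern finite accuracy and do not determine the best asymptotic rate on a fixed network.
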